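# The Size of Reversible Audit Trails for Simple Graphs and Their Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An audit trail, in the sense of Harmer and Oshurko, records updates as reversible sesqui-pushout rewrites. We determine what this requirement costs for simple directed graphs. We consider histories that start from the empty graph and whose rules have total size $n$, and we allow each update to be recorded by any sequence of reversible rewrites with the same outcome. The worst-case size of the smallest trail is $\Theta(n)$, $\Theta(n\log n)$, $\Theta(n^2/\log^* n)$ or $\Theta(n^2)$, according to which of node deletion, cloning and merging the history uses. The iterated logarithm arises for cloning and deletion without merging. For hierarchies over a fixed skeleton with at least one edge, that case becomes $\Theta(n^2)$ and the others are unchanged.

## 1 Introduction

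The aim of this work is to measure the storage needed by the audit trails of Harmer and Oshurko [12]. Their system keeps the current state of a graph, or of a hierarchy of graphs, together with the sesqui-pushout (SqPO) rules that produced it. It recovers earlier states by applying these rules backwards, so every recorded rewrite must be *reversible*. An update with side-effects has to be recorded by something larger than the rule that the user wrote. The authors of [12] expect the increase to be modest, but give no bound.

A single update can clearly be expensive: deleting a node may remove many edges. However, those edges were created earlier, and one may hope to charge their removal to their creation. We therefore ask: *if the rules applied since the empty graph have total size $n$, how large must the audit trail be?*

We answer this for simple directed graphs without attributes. The trail may replace each update by any sequence of reversible rewrites with an isomorphic result. Additions and edge deletions are always permitted, and the worst case depends on the remaining operations as follows (Theorem 19).

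| Operations on nodes | Individual graphs | Hierarchies over a fixed skeleton with an edge |
|---|---|---|
| none, deletion only, or cloning only | $\Theta(n)$ | $\Theta(n)$ |
| merging, with or without deletion | $\Theta(n\log n)$ | $\Theta(n\log n)$ |
| cloning and deletion | $\Theta(n^2/\log^* n)$ | $\Theta(n^2)$ |
| cloning and merging, with or without deletion | $\Theta(n^2)$ | $\Theta(n^2)$ |

Here $\log^* n$ is the number of times $\log_2$ must be applied to $n$ to obtain a value at most $1$. The expectation of [12] is thus correct in the absence of cloning. Cloning is itself reversible, yet in the worst case it makes deletion and merging almost as expensive as they could be.

After the preliminaries (Section 2), we estimate the cost of one rewrite (Section 3). We then study histories of individual graphs (Section 4) and of hierarchies (Section 5).

### Related work

SqPO rewriting was introduced in [8] and its reversible form in [9]. A recent account of its compositional theory is [3]. Hierarchies, rule hierarchies and audit trails are developed in [11, 12, 13], from which we take the definitions and the idea of removing side-effects by enlarging a rule. We know of no earlier lower bounds, or amortized upper bounds, on the size of these trails. The analogous question for reversible Turing machines has a long history [4, 7], but concerns time and work space rather than rules.

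Graphs built by cloning nodes and editing edges are closely related to the sd-degeneracy and signed tree models of Bonnet, Duron, Sylvester and Zamaraev [5], studied further in [6]. Describing a node by its difference from a near twin is central there, and we reuse this idea. Merging plays a role similar to sharing in DAG compressions [2]. If we recall correctly, Chudigiewitsch, Tantau and Winkler have separated those from their tree-shaped variant. Product constructions also separate classes of linear circuits in [10]. Theorem 15 is a separation in the same spirit, with the largest gap possible in our model.

We borrow three classical tools: the Gilbert–Varshamov bound, union by size, and the pigeonhole argument over rapidly growing scales known from strong regularity lemmas [1].

## 2 Preliminaries

In this section we describe SqPO rewriting concretely and define the quantity that we wish to estimate.

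### 2.1 SqPO Rewriting of Simple Graphs

A *graph* $G$ has a finite set $V(G)$ of nodes and a set $E(G)\subseteq V(G)^2$ of edges. Nodes and edges are its *elements*, and $|G|$ is their number. A *rule* $r$ is a span of homomorphisms $L\xleftarrow{r^-}P\xrightarrow{r^+}R$, of *size* $|r|=|L|+|P|+|R|$. It *deletes* if $r^-$ is not surjective on nodes, *clones* if $r^-$ is not injective, and *merges* if $r^+$ is not injective.

An *instance* is an injective homomorphism $L\to G$, through which we regard $L$ as a subgraph of $G$, not necessarily induced. We call $C=V(G)\setminus V(L)$ the *context*. A *rewrite* is a diagram

$$
\begin{array}{ccccc}
L&\xleftarrow{\;r^-\;}&P&\xrightarrow{\;r^+\;}&R\\
\downarrow&&\downarrow&&\downarrow\\
G&\xleftarrow{\;g^-\;}&G^-&\xrightarrow{\;g^+\;}&G^+
\end{array}
$$

whose left square is a final pullback complement (PBC) and whose right square is a pushout (PO). Concretely, $V(G^-)=V(P)\sqcup C$ and $V(G^+)=V(R)\sqcup C$, the maps $g^\pm$ extend $r^\pm$ by the identity on $C$, and

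$$E(G^-)=E(P)\cup\{(x,y):(g^-x,g^-y)\in E(G)\setminus E(L)\},\tag{1}$$

$$E(G^+)=E(R)\cup g^+(E(G^-)).\tag{2}$$

The rewrite is *reversible* if each square is both a PO and a PBC. The mirrored rule then rewrites $G^+$ reversibly to $G$. By the formulas above, the left square is a PO exactly when $L$ contains every edge of $G$ incident with a node outside the image of $g^-$.

### 2.2 Hierarchies and Rule Hierarchies

Fix a non-empty finite directed acyclic graph, the *skeleton*, with $\kappa$ vertices. Constants in asymptotic notation may depend on $\kappa$. A *hierarchy* $H$ assigns a graph $G_s$ to each vertex $s$ and a homomorphism $h:G_s\to G_t$ to each edge $(s,t)$, so that parallel paths have equal composites. Its elements are those of all its graphs, and $|H|$ is their number. A *sub-hierarchy* is a family of subgraphs closed under the homomorphisms. An individual graph is the case $\kappa=1$.

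A *rule hierarchy* [12] is a family of rules forming a span $L\leftarrow P\to R$ of hierarchies, with maps that commute with their homomorphisms. Its size is the sum of the sizes of its rules, and it uses an operation if one of them does. An instance makes $L$ a sub-hierarchy of $H$.

The rule hierarchy is *applicable* if, for each edge $(s,t)$, there is exactly one $h^-:G_s^-\to G_t^-$ that extends $P_s\to P_t$ and commutes with the maps $g^-$. We always require these arrows to form a hierarchy $H^-$. The POs then induce the result $H^+$. The rewrite is *reversible* if each of its components is reversible and the mirrored rule hierarchy is applicable to $H^+$. Uniqueness of $h^-$ is automatic when $g^-$ is injective, and also when $P$ contains every node of $H^-$.

### 2.3 Histories and Their Audit Trails

**Definition 1.** A *history* is a sequence of rewrites $\emptyset=H_0\Rightarrow H_1\Rightarrow\dots\Rightarrow H_\ell$. The *size* of a sequence of rewrites is the sum of the sizes of its rules.

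**Definition 2.** An *audit trail* for this history is a history of reversible rewrites that passes, in order, through isomorphic copies of $H_0,\dots,H_\ell$. The *cost* of a history is the least size of an audit trail for it.

Let $d(H,H')$ be the least size of a sequence of reversible rewrites from $H$ to a copy of $H'$. This function is symmetric and satisfies the triangle inequality. The cost of a history is $\sum_i d(H_{i-1},H_i)$.

**Example 3.** Grow a star by repeating the following $N$ times: add a disjoint edge, then merge its source with the centre. To make the merge itself reversible, we must put the whole star in the rule, for a total of $\Theta(N^2)$. Instead, we can move the new edge to the centre and delete the isolated source. The cost is therefore $O(N)$.

**Remark 4.** Definition 2 is liberal, so our lower bounds also hold for trails that record one reversible rule per update. They concern reversible rules and not arbitrary encodings: a system willing to replay everything from the empty graph could store the original history.

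## 3 The Cost of a Single Rewrite

In this section we work with individual graphs. We decompose rewrites into small steps and identify an invariant of reversible rewriting.

### 3.1 Elementary Operations

There are four *elementary operations*:

- *add* an isolated node;
- *flip* an ordered pair of nodes, that is, add or remove the corresponding edge;
- *clone* a node, replacing it by two copies that inherit all its adjacencies;
- *delete* a node with its incident edges.

Each is a rewrite of size at most $7$ that does not merge. The first three are reversible.

**Lemma 5.** *A rewrite with rule $r$ can be performed by at most $|r|$ elementary operations if it does not merge, and by at most $2|r|$ if it is reversible.*

*Proof.* By (1), we obtain $G^-$ by flipping off the edges of $L$, deleting and cloning nodes according to $r^-$, and flipping on the edges of $P$. This takes at most $|L|+|P|$ operations. If $r$ does not merge, at most $|R|$ additions and flips then give $G^+$.

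If the rewrite is reversible, the same procedure leads from $G^+$ to $G^-$ in at most $|R|+|P|$ operations. It deletes only isolated nodes, because the right square is a PO. Each of its steps can therefore be undone by one elementary operation. ∎

Let $c(G)$ be the least number of elementary operations that produce a copy of $G$ from $\emptyset$. Call such a construction *normal* if it consists of one addition followed by clonings and flips.

**Lemma 6.** *If $G$ is a non-empty induced subgraph of $G'$, then $G$ has a normal construction of length at most $c(G')$. In particular $c(G)\le c(G')$, and $c(G)/2\le d(\emptyset,G)\le 7c(G)$.*

*Proof.* Omit the deletions from a shortest construction of $G'$. The result still contains $G$ as an induced subgraph. At each time, keep only the subgraph induced by the nodes that have a descendant in $V(G)$. Every operation either leaves this subgraph unchanged or acts on it as an operation of the same kind. Finally, move the additions to the front, and replace all but the first by clonings of an isolated node. The bounds on $d$ follow from Lemma 5 and the reversibility of normal constructions. ∎

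### 3.2 Profiles

For $U\subseteq V(G)$, the *profile* of a node $x$ on $U$ records, for each $u\in U$, whether $(x,u)$ and $(u,x)$ are edges. The *distance* between two profiles is the number of $u$ at which they differ. The distance between two nodes is that between their profiles on $V(G)$. Let $\Pi(G,U)$ consist of the profiles on $U$ of all nodes of $G$, together with the *zero profile*, which records no edges.

In a sequence of rewrites starting at $G$, a node of $G$ is *unmatched* if it lies in the context of every step. If the sequence has size $s$, then all but at most $s$ nodes of $G$ are unmatched.

**Lemma 7.** *If $U$ is a set of unmatched nodes in a sequence of reversible rewrites from $G$ to $G'$, then $\Pi(G,U)=\Pi(G',U)$.*

*Proof.* Consider one step. No edge of $L$ or $P$ has an end in the context. By (1), each node $x$ of $G^-$ therefore has the same profile on $U$ as $g^-x$. A node outside the image of $g^-$ has the zero profile, since the left square is a PO. Hence $\Pi(G,U)=\Pi(G^-,U)$. The same argument applies to the right square. ∎

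The *rows* of a graph are the out-neighbourhoods $\mathrm{out}(x)$ of its nodes, together with the empty set. We count them without multiplicity.

**Lemma 8.** *If distinct rows of $G$ differ in at least $D$ nodes, and $G'$ has fewer rows than $G$, then $d(G,G')\ge D$.*

*Proof.* Suppose that a reversible sequence from $G$ to a copy of $G'$ has size less than $D$, and let $U$ be its set of unmatched nodes. The rows of $G$ have distinct intersections with $U$. By Lemma 7, each of these is also the intersection of $U$ with a row of the final graph, a contradiction. ∎

Now consider an arbitrary rewrite $G\Rightarrow G^+$ with context $C$. Its *discrepancy* $\eta$ is the least number such that each profile in either of $\Pi(G,C)$ and $\Pi(G^+,C)$ is within distance $\eta$ of a profile in the other. A sequence from $G$ to $G^+$ *respects identifiers* if each of its unmatched nodes in $C$ ends up as itself.

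**Proposition 9.** *A rewrite with rule $r$ and discrepancy $\eta$ can be performed by a reversible sequence of size $O(|r|(\eta+|r|))$ that respects identifiers. Every reversible sequence that performs it and respects identifiers has size at least $\eta$.*

*Proof.* The graphs $G$ and $G^+$ induce the same graph on $C$. Let $J$ be their union, glued along $C$ only. We build $J$ from $G$ by creating the nodes $y$ of $R$ in turn. Clone a node of $G$ whose profile on $C$ is within $\eta$ of that of $y$, or add a node if the zero profile is that close. Then correct the adjacencies of the new node with at most $2\eta+2|r|$ flips. We can build $J$ from $G^+$ in the same way, and we reverse this second sequence.

For the lower bound, apply Lemma 7 to the set $U$ of unmatched nodes in $C$. It gives $\eta\le|C\setminus U|$, which is at most the size of the sequence. ∎

For rules of bounded size, this gives an online way to write a trail. On every such history it is optimal among trails that respect identifiers, up to a constant factor and a constant per update.

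## 4 Audit Trails for Individual Graphs

In this section we prove the superlinear lower bounds for individual graphs, and the upper bound involving $\log^* n$. The other upper bounds hold for all hierarchies and are proved in Section 5.

### 4.1 Merging

Let $N=2^a$. Add $N$ disjoint edges, then merge their sources in pairs, one pair at a time, in rounds $j=0,\dots,a-1$. This history has size $O(N)$. During round $j$, the non-empty rows are disjoint and have at least $2^j$ nodes each. Each of the $N/2^{j+1}$ merges in this round reduces the number of rows, so it costs at least $2^j$ by Lemma 8. The total is at least $aN/2$.

**Proposition 10.** *There are histories of size at most $n$, without cloning or deletion, whose cost is $\Omega(n\log n)$.*

Here and below, we obtain a history for every large $n$ by taking the largest $a$ for which our bound on the size is at most $n$.

### 4.2 Cloning and Deletion

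For each $a\ge1$, fix a code $\Gamma_a\subseteq\{0,1\}^{8a}$ of $2^a$ words, including the zero word, at pairwise distance at least $2a$. Such a code can be chosen greedily, since by Hoeffding's inequality a ball of radius $2a$ contains at most a fraction $e^{-a}$ of all words.

**The lower bound.** We wish to create many distant rows and then delete them. Writing $N$ codewords separately would take about $N\log N$ operations. We use a product of codes instead, and write the long factors while there are still few nodes.

Let $N=2^a$ and define

$$\sigma_0=0,\qquad \sigma_i=\min\{a,\ \sigma_{i-1}+\lceil 2^{\sigma_{i-1}/2}\rceil\},\qquad a_i=\sigma_i-\sigma_{i-1}.$$

Let $k$ be the first index with $\sigma_k=a$. Since $\sigma_i\ge\max\{i,2^{\sigma_{i-1}/2}\}$ for $1\le i<k$, we have $k=O(\log^*N)$.

Add one *source* and, for each $i\le k$, a group of $8a_i$ *targets*. For $i=k,k-1,\dots,1$, replace every source by $2^{a_i}$ clones, one for each word of $\Gamma_{a_i}$. Add edges from each clone to the targets of group $i$ at which its word is $1$.

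Stage $i$ ends with $N2^{-\sigma_{i-1}}$ sources, so the number of operations it uses is at most

$$N2^{-\sigma_{i-1}}(1+8a_i)\le 17N\,2^{-\sigma_{i-1}/2}.$$

These numbers sum to $O(N)$. Next, replace each target of group $i$ by $\lceil N/(ka_i)\rceil$ clones, which takes at most $8N+8a$ operations in all.

The graph now has exactly $N$ rows, one for each source. Two sources have different words in some group $i$, so their rows differ in at least $2a_i\cdot N/(ka_i)=2N/k$ nodes. Delete, one at a time, the $N-1$ sources with non-empty rows. By Lemma 8, each deletion costs at least $2N/k$.

**Proposition 11.** *There are histories of size at most $n$, without merging, whose cost is $\Omega(n^2/\log^*n)$.*

**The upper bound.** We show that the loss of a factor $\log^* n$ cannot be avoided, because the nodes of any graph with a short construction fall into few clusters.

**Lemma 12.** *Let $k=\lfloor(\log^*n)/4\rfloor\ge3$. If $c(G)\le n$, then $V(G)$ can be partitioned into at most $5n/k^2$ classes such that nodes in the same class are at distance at most $56n/k$.*

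*Proof.* We may assume that $G$ is non-empty. Take a normal construction of length at most $n$.

*Cells.* Let $M=V(G)\times\{\mathrm{out},\mathrm{in}\}$, so that $|M|\le2n$. We view profiles as subsets of $M$. The distance between two nodes is at most the size of the symmetric difference of their profiles.

For a node $x$ present at time $t$, let $[x]\subseteq V(G)$ be its set of descendants. The sets $[x]\times\{\mathrm{out}\}$ and $[x]\times\{\mathrm{in}\}$ are the *cells* of time $t$. They partition $M$, and later partitions refine earlier ones. We can therefore order $M$ so that all cells are intervals.

*The tree.* We follow the construction with a rooted tree in which each current node has a current leaf. The root represents the first node. Cloning $x$ gives its leaf two children. Flipping $(x,y)$ extends the branch of $x$ by a vertex labelled $[y]\times\{\mathrm{out}\}$, and then the branch of $y$ by a vertex labelled $[x]\times\{\mathrm{in}\}$. All other labels are empty.

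The tree has at most $2n$ vertices, each with at most two children. Let $t(z)$ be the time at which vertex $z$ is created. Times do not decrease along a branch, and the label of $z$ is empty or a cell of time $t(z)$. Let $p(z)$ be the symmetric difference of the labels from the root down to $z$.

A pair $(v,w)$ is an edge of $G$ exactly when an odd number of flips $(x,y)$ have $v\in[x]$ and $w\in[y]$. Thus, identifying a node $v$ of $G$ with its final leaf, $p(v)$ is the profile of $v$.

*Scales.* Put

$$s_0=1,\qquad b_j=k^2s_{j-1},\qquad s_j=k^3\,2^{b_j}.$$

Since $k^5\le2^{k^2}\le 2^{b_j}$, we have $b_{j+1}=k^52^{b_j}\le2^{2^{b_j}}$. Hence $\log^*b_{k+1}\le2k+\log^*(k^2)\le3k<\log^*n$. It follows that $b_j\le s_j\le n$ for $1\le j\le k$.

A rooted tree with at most two children per vertex can be divided into connected pieces of at most $2s$ vertices, of which at most one has fewer than $s$ vertices. To do so, repeatedly cut off a minimal subtree of descendants having at least $s$ vertices.

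Divide our tree in this way with $s=s_k$, obtaining the pieces of *level* $k$. For $j=k-1,\dots,0$, divide each piece of level $j+1$ with $s=s_j$. The number $N_j$ of pieces of level $j$ satisfies $N_j\le2n/s_j+N_{j+1}$, where $N_{k+1}=1$. Since $s_{j+1}\ge2s_j$,

$$N_j\le4n/s_j+1\le5n/s_j.\tag{3}$$

*Choosing a level.* Fix a node $v$ of $G$. Let $Q_0\subseteq\dots\subseteq Q_k$ be the pieces containing its leaf, and let $z_j$ be the top vertex of $Q_j$. Let $B_j$ be the union of the cells of time $t(z_j)$ that have at least $n/(ks_j)$ points. There are at most $2ks_j$ such cells.

As $j$ increases, the partition becomes coarser and the threshold falls. Hence $B_0\subseteq\dots\subseteq B_k$, and we can choose $j\ge1$ with

$$|B_j\setminus B_{j-1}|\le2n/k.\tag{4}$$

*Approximating the profile.* The set $Y=p(z_j)\triangle p(z_{j-1})$ is the symmetric difference of at most $2s_j$ cells, with times between $t(z_j)$ and $t(z_{j-1})$. Each of these lies inside a cell of time $t(z_j)$, so it is contained in $B_j$ or has fewer than $n/(ks_j)$ points. Thus $|Y\setminus B_j|\le2n/k$, and by (4), $|Y\setminus B_{j-1}|\le4n/k$.

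On the other hand, $Y$ is a union of cells of time $t(z_{j-1})$. So $Y\cap B_{j-1}$ is a disjoint union of at most $2ks_{j-1}$ intervals. Moreover, $p(z_{j-1})\triangle p(v)$ is the symmetric difference of at most $2s_{j-1}$ intervals. Therefore

$$Z=(Y\cap B_{j-1})\,\triangle\, p(z_{j-1})\,\triangle\, p(v)$$

is the symmetric difference of at most $4ks_{j-1}$ intervals, and $p(v)$ differs from $p(z_j)\triangle Z$ in at most $4n/k$ points.

For each $j$, fix in advance a division of $M$ into at most $b_j$ intervals, called *blocks*, of at most $\lceil2n/b_j\rceil\le3n/b_j$ points each. An interval partially covers at most two blocks. So $Z$ differs from some union $W$ of blocks in at most $8ks_{j-1}\cdot3n/b_j=24n/k$ points. Consequently, $p(v)$ differs from $p(z_j)\triangle W$ in at most $28n/k$ points.

Classify the nodes $v$ by the triple $(j,Q_j,W)$. Nodes in one class are at distance at most $56n/k$. By (3), the number of classes is at most $\sum_{j=1}^k(5n/s_j)2^{b_j}=5n/k^2$. ∎

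**Theorem 13.** *The greatest cost of a history of individual graphs that has size at most $n$ and does not merge is $\Theta(n^2/\log^*n)$.*

*Proof.* The lower bound is Proposition 11. For the upper bound, we may take $n$ large enough for Lemma 12 to apply. By Lemma 5, we may assume that the history consists of at most $n$ elementary operations. By Proposition 9, it suffices to bound the sum of the discrepancies of its deletions. The discrepancy of deleting $x$ is at most the distance from $x$ to any other node, and at most the number of neighbours of $x$.

Divide the history into at most $k$ *epochs* of at most $e=\lceil n/k\rceil$ operations. At the start of each epoch, partition the nodes by Lemma 12. During the epoch, clones inherit the class of their parent. Added nodes and their descendants have no class.

Call a node *touched* if it was created, or was an end of a flip, during the current epoch. At most $2e$ current nodes are touched. On the untouched nodes, every node has the profile that its ancestor had at the start of the epoch, or the zero profile if it has no class.

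Deleting a node without a class therefore has discrepancy at most $2e$. Deleting a node whose class has another current member has discrepancy at most $56n/k+2e$. Every other deletion empties a class. There are at most $5n/k^2$ of these per epoch, each of discrepancy at most $n$. The sum is at most

$$n\,(56n/k+2e)+k\cdot(5n/k^2)\cdot n=O(n^2/k).\qquad∎$$

The classes appear only in the analysis. The trail itself is the online one of Proposition 9, applied to the elementary operations.

### 4.3 Cloning and Merging

With cloning and merging, even the final graph of a history can be expensive to reach. We use the following criterion.

**Lemma 14.** *Let $D\ge2$ be an integer. If $G$ has at least two nodes and all pairs of distinct nodes are at distance at least $D$, then $c(G)\ge D^2/8$.*

*Proof.* We show by induction on $D$ that a normal construction of $G$ has at least $(2+\dots+D)/4\ge D^2/8$ flips.

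Let the last cloning create $u$ and $v$, which at that moment have equal profiles. Each node that distinguishes them in $G$ is paired with $u$ or $v$ in a later flip, and one flip accounts for at most two such nodes. So at least $D/2$ later flips involve $u$ or $v$, and at least $D/4$ involve one of them, say $v$. This settles $D=2$.

Omitting the last cloning and the later flips involving $v$ gives a normal construction of $G-v$. That graph has at least $D-1$ nodes, at pairwise distance at least $D-1$. For $D\ge3$, the induction hypothesis applies to it. ∎

Let $a\ge2$, $F=\mathbb F_2^a$ and $N=4^a$. Our first rewrite adds two disjoint copies of the graph on $F$ in which $(x,x')$ is an edge when $\langle x,x'\rangle=1$.

The second rule has no edges. Its left-hand side is the whole node set $\{1,2\}\times F$, while $P=\{1,2\}\times F^2$ and $R=F^2$. Its maps are

$$r^-(1,x,y)=(1,x),\qquad r^-(2,x,y)=(2,y),\qquad r^+(i,x,y)=(x,y).$$

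Both rules have size $O(N)$, and neither deletes. By (1) and (2), the result $X_a$ has $N$ nodes, with an edge from $(x,y)$ to $(x',y')$ exactly when $\langle x,x'\rangle=1$ or $\langle y,y'\rangle=1$.

Take distinct nodes $(x_1,y_1)$ and $(x_2,y_2)$. By symmetry, assume $x_1\ne x_2$. They are distinguished by every $(x',y')$ with

$$\langle x_1+x_2,x'\rangle=1,\qquad\langle y_1,y'\rangle=\langle y_2,y'\rangle=0.$$

There are at least $N/8$ such nodes, so Lemma 14 gives $c(X_a)\ge N^2/512$.

**Theorem 15.** *(a) The graph $X_a$ is produced by a history of size $O(N)$ without deletion, but every graph $G$ containing $X_a$ as an induced subgraph has $d(\emptyset,G)\ge N^2/1024$.*

*(b) If the graphs $G$ and $G'$ are produced by histories of size at most $n$, neither of which uses both cloning and merging, then $d(G,G')=O(n)$.*

*Proof.* Part (a) follows from the construction and Lemma 6. For (b), a history without merging gives $c(G)\le n$ by Lemma 5. A history without cloning gives $c(G)\le|G|\le n$. The same holds for $G'$, so Lemma 6 yields $d(G,G')\le d(G,\emptyset)+d(\emptyset,G')\le14n$. ∎

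Thus the difference between two versions of a graph has a reversible description of linear size, unless cloning and merging are combined. When they are, the quadratic bound survives both discarding intermediate states and retaining hidden nodes.

## 5 Audit Trails for Hierarchies

In this section we prove the remaining upper bounds over an arbitrary fixed skeleton. We then show that Theorem 13 fails as soon as the skeleton has an edge.

### 5.1 Upper Bounds

By commutativity, the sub-hierarchy generated by one element has at most $3\kappa$ elements, of which at most $2\kappa$ are nodes. We say that the element *depends* on these nodes.

**Lemma 16.** *If $K$ is a sub-hierarchy of $H$, then $d(K,H)=O(|H|-|K|)$.*

*Proof.* Let $R$ be generated by the elements outside $K$, and put $L=P=R\cap K$. By (1) and (2), this rule hierarchy rewrites $K$ to $H$, and its mirror image rewrites $H$ to $K$ through the same diagram. All the maps $g^\pm$ are injective, so the uniqueness conditions hold. ∎

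**Proposition 17.** *A history of size at most $n$ has cost*

1. *$O(n^2)$ in all cases;*
2. *$O(n)$ if it does not merge and uses at most one of deletion and cloning;*
3. *$O(n\log n)$ if it does not clone.*

*Proof.* Write one step as $H\leftarrow H^-\to H^+$, with a rule hierarchy $r$ of non-zero size. Each of the three hierarchies has at most $n$ nodes, and $|H^+|\le|H^-|+|R|$.

(1) Let $L'$ consist of all nodes of $H$ and all edges with an end in $L$. Define $P'\subseteq H^-$ and $R'\subseteq H^+$ likewise. These are sub-hierarchies, and the maps $g^\pm$ restrict to a span $L'\leftarrow P'\to R'$ of size $O(n|r|)$. The only omitted elements are the edges between context nodes, which are the same in all three hierarchies. By (1) and (2), all squares are both POs and PBCs. The uniqueness conditions hold because $P'$ contains every node. Summing over the history gives $O(n^2)$.

(2) Without deletion, the rewrite from $H$ to $H^-$ by $L\leftarrow P=P$ is already reversible. Without cloning, $H^-$ is a sub-hierarchy of $H$, and the differences $|H|-|H^-|$ sum to at most $\sum|R|\le n$, so Lemma 16 applies. In either case, the first phases cost $O(n)$ in total. Without merging, $H^-$ is a sub-hierarchy of $H^+$, so the second phase costs $O(|R|)$.

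(3) The first phases again cost $O(n)$. Call an element of $H^+$ *new* if it is outside the image of $g^+$. Whenever a new element appears, place a token on each node on which it depends. Tokens follow their nodes through merges and vanish when their nodes are deleted. At most $2\kappa n$ tokens are ever placed.

Every node holds at least as many tokens as there are elements depending on it. This is preserved by $g^+$, because $g^+(x)$ depends only on images of nodes on which the element $x$ depends.

In each non-empty fibre of $g^+$ on nodes, choose one node with the most tokens and call the others *light*. Let $w$ be the number of tokens on light nodes. The elements of $H^-$ that depend on no light node form a sub-hierarchy $K$, with $|H^-|-|K|\le w$. The map $g^+$ embeds $K$ in $H^+$, and $|H^+|-|K|\le w+|R|$. By Lemma 16, $d(H^-,H^+)=O(w+|R|)$.

Each time a token is counted in $w$, the pile containing it at least doubles. Piles are never split, so the values of $w$ sum to at most $2\kappa n\log_2(2\kappa n)$. ∎

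### 5.2 Cloning and Deletion in Hierarchies

Consider first a hierarchy $h:G\to T$. A node of $G$ can be distinguished by its own row or by the row of its type, and these can be varied independently.

Let $q=2^a$, $N=q^2$ and $m=\lceil N/a\rceil$. We perform the following history.

1. Create $T$, consisting of one edge $\tau\to\omega$. In $G$, create $8a$ targets of type $\omega$ and, for each $\alpha\in\Gamma_a$, a source $x_\alpha$ of type $\tau$ with edges to the targets at which $\alpha$ is $1$.
2. Replace each target by $m$ clones, and each $x_\alpha$ by clones $x_{\alpha\beta}$ for $\beta\in\Gamma_a$.
3. Replace $\tau$ by clones $\tau_\beta$ for $\beta\in\Gamma_a$. The accompanying rule for $G$ is the identity on the $N$ sources, without edges, and the homomorphism in $P$ sends $x_{\alpha\beta}$ to $\tau_\beta$.
4. Add $8a$ nodes to $T$, join each $\tau_\beta$ to those at which $\beta$ is $1$, and replace each of the added nodes by $m$ clones.
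5. Delete the sources $x_{\alpha\beta}$ with $\alpha\ne0$, one at a time.

When only $G$ changes, the rule for $T$ is the identity on the types involved. Step 3 is a concept refinement in the sense of [11]. It is applicable because it assigns a type to every instance of $\tau$, and each $\tau_\beta$ has an edge to $\omega$. The nodes cloned in step 4 have no instances. The whole history has size $O(N)$ and does not merge.

**Proposition 18.** *Over any fixed skeleton with an edge, there are histories of size at most $n$, without merging, whose cost is $\Omega(n^2)$.*

*Proof.* For $U\subseteq V(G)$ and $U'\subseteq V(T)$, consider the set of pairs

$$\Phi(U,U')=\{(\mathrm{out}(x)\cap U,\ \mathrm{out}(hx)\cap U'):x\in V(G),\ \mathrm{out}(x)\cap U\ne\emptyset\}.$$

A reversible rewrite whose contexts contain $U$ and $U'$ preserves this set. Indeed, by (1) and the equation $g^-h^-=hg^-$, a node $x$ of $G^-$ gives the same pair as $g^-x$. Nodes outside the image of $g^-$ have no edge to $U$ and give no pair. The same holds for $g^+$.

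Before each deletion in step 5, the set $\Phi(V(G),V(T))$ has one pair for each remaining $x_{\alpha\beta}$ with $\alpha\ne0$. Each first component has at least $2am\ge2N$ nodes, and distinct pairs differ in at least $2N$ nodes in some component.

Suppose that a reversible sequence of size less than $2N$ performs the deletion. After restriction to its unmatched nodes, the pairs remain distinct and keep non-empty first components. The result therefore has at least as many pairs as before. But the deletion removes a pair, a contradiction. So each of the $q(q-1)$ deletions costs at least $2N$, for a total of $\Omega(N^2)$.

For a general skeleton with an edge $(s,t)$, place $G$ at $s$. Place $T$ at every proper descendant of $s$, with identities between these copies, and place the empty graph elsewhere. Distribute the rules in the same way. The size remains $O(N)$, and any audit trail restricts to one for the edge $(s,t)$. ∎

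### 5.3 The Classification

For $S\subseteq\{\text{deletion},\text{cloning},\text{merging}\}$, let $A_S(n)$ be the greatest cost of a history of size at most $n$ that uses, among these three operations, only those in $S$.

**Theorem 19.** *For individual simple directed graphs, and for hierarchies of them over any fixed skeleton with at least one edge:*

1. *$A_S(n)=\Theta(n)$ if $S$ is empty, $\{\text{deletion}\}$ or $\{\text{cloning}\}$;*
2. *$A_S(n)=\Theta(n\log n)$ if $S$ contains merging but not cloning;*
3. *if $S=\{\text{deletion},\text{cloning}\}$, then $A_S(n)=\Theta(n^2/\log^*n)$ for individual graphs and $A_S(n)=\Theta(n^2)$ for the hierarchies;*
4. *$A_S(n)=\Theta(n^2)$ if $S$ contains cloning and merging.*

*Proof.* The upper bounds are Proposition 17 and Theorem 13. Adding $n$ isolated nodes costs at least $n$, which gives the lower bound in (1). The other lower bounds for individual graphs are Propositions 10 and 11 and Theorem 15(a). They transfer to hierarchies by placing the graph at a sink of the skeleton and the empty graph elsewhere. The remaining lower bound is Proposition 18. ∎

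## 6 Conclusions

We have determined, up to constant factors, the worst-case size of reversible audit trails for simple directed graphs, for every combination of deletion, cloning and merging. Without cloning, the amortized overhead is at most logarithmic. With cloning and either of the other operations, some histories force a nearly quadratic trail, however the reversible rules are chosen. An individual graph that is never merged allows a saving of exactly a factor $\Theta(\log^* n)$, and one typing homomorphism removes even that.

We have not treated attributes or multigraphs, nor optimized the dependence on the skeleton. We also leave open whether the linear bound on differences between versions, Theorem 15(b), extends to hierarchies whose histories clone and delete.
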